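# Recovering the Lost Log: Strictly In-Place Parallel Algorithms that Meet Brent's Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Goodrich and Sridhar recently proposed the Synchronous Strict PIP model, in which $p$ PRAM processors have constant private memory and share nothing but the input. For most of the problems they study, their span bounds exceed $n/p$ by one or two logarithmic factors. We replace these factors by a single additive term. For every $1\le p\le n$, we give deterministic EREW algorithms with optimal span $O(n/p+\log n)$ for stable partition, for contraction of doubly linked lists and of binary trees with parent pointers, and for the convex hull of presorted planar points in general position. We also generate an exactly uniform random permutation within the same span, with high probability, on the priority-write CRCW PRAM. This algorithm rests on *lazy reservations*, which fix the order of the swaps of the Knuth shuffle only as the algorithm runs.

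## I. Introduction

When the input fills most of a machine's memory, a parallel algorithm is useful only if it can work inside that input. One would like to impose this restriction without losing speed. For an algorithm with work $W$ and logarithmic span, the benchmark on $p$ processors is Brent's bound [1], $O(W/p+\log n)$. The usual schedules that attain it record the state of every unfinished task, however, and this can take linear space.

### A. Prior Work

Gu, Obeya, and Shun [2] formalized *parallel in-place* (PIP) algorithms for fork-join computation. That setting has linear-work, polylogarithmic-span algorithms for partitioning, by Kuszmaul and Westover [3], and for merging and shuffling, by Hutton and Melrod [4]. Penschuck [5] gives a practical in-place shuffle with polynomial span. On the EREW PRAM, Guan and Langston [6], [7] and Katajainen, Levcopoulos, and Petersson [8] obtain $O(n/p+\log n)$ time with constant space per processor for merging and related operations on sorted files. This gives optimal sorting when $p\le n/\log n$.

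Our starting point is the following model of Goodrich and Sridhar [9]. Throughout, *span* means running time on $p$ processors.

**Definition 1** (Synchronous Strict PIP [9]). A PRAM algorithm belongs to this model if, for every $1\le p\le n$, it runs in $O((n/p)\,\mathrm{polylog}\,n)$ span, with $O(1)$ private words per processor and no shared memory outside the input.

Goodrich and Sridhar reach Brent's bound for prefix sums. Their other algorithms in this model sweep the input in blocks of size $p$ and pay for a full parallel computation on each block. Table I lists the resulting bounds.

With linear auxiliary space, linear work and logarithmic span are classical for list and tree contraction [10]–[12], presorted hulls [13], [14], and, on a CRCW PRAM, random permutations [15]. The difficulty here is that $n/\log n$ processors have only $O(n/\log n)$ spare words between them.

### B. Our Contributions

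We reach Brent's bound for all the remaining problems of [9].

**Theorem 2.** *For every $1\le p\le n$, there are Synchronous Strict PIP algorithms with $O(n/p+\log n)$ span for:*

1. *stable packing and partition;*
2. *contraction of a doubly linked list, or of a binary tree with parent pointers, stored in any order and labeled as in Section II-C;*
3. *the convex hull of planar points in general position, sorted by distinct $x$-coordinates;*
4. *permuting an array exactly uniformly at random.*

*The first three are deterministic EREW algorithms. The fourth uses the priority-write CRCW PRAM, and its span bound holds in expectation and with probability $1-n^{-c}$, for any constant $c\ge1$ fixed in advance.*

| Problem | Span in [9] | Span here |
|---|---|---|
| Packing/partition | $O(\frac np\log p)$ | $O(\frac np+\log n)$, stable |
| List/tree contraction | $O(\frac np\log p\cdot\min\{p,\log n\})$ w.h.p., random order | $O(\frac np+\log n)$, deterministic, any order |
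| Presorted hull | $O(\frac np\log n)$, CREW | $O(\frac np+\log n)$, EREW |
| Random permutation | $O(\frac np\log p\cdot\min\{p,\log n\})$ w.h.p. | $O(\frac np+\log n)$ w.h.p. |
| Sorting | $O(\log n)$ w.h.p. for $p=n$, CRCW | $O(\frac np\log n)$, deterministic, EREW |

*Table I. Comparison for $p\ge2$. The last row is a short consequence of known results (Section II-B).*

At $p=n/\log n$, the bounds in the first four rows fall from $O(\log^2 n)$ or $O(\log^3 n)$ to $O(\log n)$. Leaving any further processors idle makes these four algorithms use linear work. This includes the presorted hull, the one result of [9] that is not work-efficient.

The deterministic bounds are optimal even with unlimited memory. Reading the input takes $\Omega(n/p)$ steps. Each problem can also compute the OR of $\Omega(n)$ bits, which takes $\Omega(\log n)$ steps without concurrent writes [16]. For hulls, start from the points $(i,-i^2)$ and move the $i$th interior point far down when bit $i$ is 1. For random permutations we claim optimality only when $p\le n/\log n$.

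We use the following conventions. Logarithms are binary, words have at least $\log(n+1)$ bits, and a record occupies $O(1)$ words. Word arithmetic, key comparisons, and comparisons of slopes between input points take constant time and space. As in [9], a processor can draw a uniform integer from $\{1,\dots,i\}$ in one step, and a priority write keeps the largest value written.

## II. Finding Workspace in the Input

This section develops the tools for our deterministic algorithms and applies them to packing, sorting, and contraction. The first tool is a general form of the *windowing* technique of [9].

**Lemma 3.** *A $p$-processor algorithm that uses $O(1)$ private words per processor and $O(p)$ auxiliary shared words can be simulated without the auxiliary shared words, on the same type of PRAM and with constant slowdown.*

*Proof.* Name the auxiliary words $(k,j)$, where $k=O(1)$ and $j$ is a processor. Processor $j$ keeps $(k,j)$ privately. To simulate a read or write step, first serve all accesses to the input. Then take each $k$ in turn. Every processor $j$ exchanges $(k,j)$ with the $j$th input word, all accesses to $(k,j)$ are directed to that word, and the exchange is undone. Two accesses collide only if they collided originally. ∎

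We therefore use $O(p)$ shared words freely and call them the *workspace*. In particular, we can run Cole's algorithm [17], which sorts $m$ items on $m$ EREW processors in $O(\log m)$ time and $O(m)$ space, whenever $m=O(p)$.

Set $b=\lceil n/p\rceil$ for the rest of the paper. In Sections II and III we view the array as $p$ *rows* of $b$ consecutive cells, padded at the end with fewer than $p$ dummy records held in the workspace. Position $ib+u$, for $0\le u<b$, lies in row $i$ and *column* $u$. Processor $i$ owns row $i$.

### A. Packing and Parallel Partition

We route records first within rows and then within columns, in the manner of classical permutation networks. Guan and Langston [7] obtain the same bounds for closely related rearrangements.

**Lemma 4.** *Suppose each processor $i$ holds a number $a_i\le b$, and call the first $a_i$ records of row $i$ selected. In $O(b+\log p)$ EREW steps we can move the selected records to the front of the array, in place, preserving the order of both the selected and the unselected records.*

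*Proof.* Compute $s_i=\sum_{j<i}a_j$ in the workspace, and let $z_i=ib-s_i$. Counting from zero, give the $t$th selected record of row $i$ the destination $s_i+t$. Give its $t$th unselected record the destination $pb-1-z_i-t$. This permutation is the desired one, except that it reverses the unselected records.

Processor $i$ reverses the unselected part of its row. The record now in column $u$ has destination
$$
s_i+u\quad\text{if }u<a_i,\qquad\qquad pb-z_i-b+u\quad\text{otherwise.}
$$
Both expressions are congruent to $s_i+u$ modulo $b$. The processor next rotates its row right by $s_i\bmod b$, using three reversals. Every record is then in the column of its destination.

We process the $b$ columns one at a time. Each processor reads its record in the current column, computes the destination by the formula above, and writes the record there. This permutes the column in $O(1)$ exclusive steps. Finally, all processors together reverse the unselected suffix in $O(b)$ steps. ∎

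Katajainen and Pasanen [18] show that one processor can stably partition $b$ records in $O(b)$ time with $O(1)$ extra words. We apply their algorithm to every row, treating dummies as unselected, and then apply Lemma 4. Stability returns the dummies to the end. We obtain the following.

**Theorem 5.** *Stable packing and stable partition have deterministic Synchronous Strict PIP algorithms with $O(n/p+\log n)$ span on the EREW PRAM.*

### B. Sorting

Sorting needs only a combination of known algorithms. Cut the input into $b$ blocks of at most $p$ records. Sort the blocks one after another in the workspace with Cole's algorithm, breaking ties by position. This takes $O(b\log n)$ steps.

Two adjacent sorted runs of total length $N$ can be merged stably in $O(N/p+\log N)$ EREW steps with $O(1)$ extra words per processor [6], [8]. We merge the blocks along a balanced binary tree, one merge at a time. Over the $b-1$ merges, the terms $N/p$ sum to $O(b\log b)$ and the terms $\log N$ sum to $O(b\log n)$.

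**Corollary 6.** *Stable sorting has a deterministic Synchronous Strict PIP algorithm with $O((n/p)\log n)$ span on the EREW PRAM.*

### C. List and Tree Contraction

We treat both problems together. The input is a rooted tree in which every node has at most two children. A node stores a parent pointer, child pointers, and a *label*. A doubly linked list is the case of a single child field.

The label of a node with $k$ children belongs to a family $F_k$ of $k$-ary functions, where $F_0$ is the set of values. A node's value is its label applied to the values of its children. We make the usual assumptions for contraction:

- Every member of these families fits in a label field of $O(1)$ words, and $F_1$ contains the identity.
- Substituting a member of $F_0$ or $F_1$ for one argument of a label gives another label, computable in constant time and space.

The task is to replace every label by the value of its node. Pointers may be overwritten, as they are by the contraction algorithms of [9]. Examples include list ranking, suffix products in a monoid, and the evaluation of all subexpressions of a $(+,\times)$ expression over word-sized modular integers.

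We use two classical results. For a suitable constant $C$, each of the following takes $O(r/p+\log r)$ deterministic EREW steps and $Cr$ words in total on an instance with $r$ nodes.

- **(L)** Compute all suffix products, under an associative operation, in a collection of disjoint linked lists [10]. Several lists reduce to one by concatenating their Euler tours.
- **(T)** Compute all node values of a tree as above [11], [12].

*1) Obtaining scratch space.* We record the address of the root, after which the parent pointers are redundant. The low half of each parent word becomes a *mark*, initially 0. A node is *live* while its mark is 0. The high halves, taken in pairs, form $\lfloor n/2\rfloor$ scratch words. We access marks and scratch words in separate steps, so no conflicts arise.

This is enough space to run (L) or (T) on $r=\lfloor n/(4C)\rfloor$ nodes. We may assume that $n$ exceeds a suitable constant, and we split the node addresses into $O(1)$ ranges of length at most $r$. Gaining space from redundancy in the input is an established idea [4], [19]. Removing one address range at a time is familiar from external-memory list ranking (see, e.g., [20]).

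*2) Contracting.* Phase $t=1,2,\dots$ works on one range $B$.

1. Give mark $t$ to each live non-root node of $B$ that has at most one child. These nodes form disjoint maximal downward chains. Copy each such node $v$ to scratch slot $v-\min B$, and link it to its child if the child also has mark $t$.
2. Use (L) to deliver two items to the top slot of each chain: the composition $g$ of its labels, and the child $y$ of its bottom node. Either $y$ is live and $g\in F_1$, or $y$ is null and $g\in F_0$.
3. Scan the live nodes. If a live node has a child with mark $t$, substitute that chain's $g$ into the node's label and redirect the child pointer to $y$.

The live nodes still form a tree and keep their values. All accesses are exclusive, because each node of the current tree has at most one parent. A phase takes $O(n/p+\log n)$ steps.

A *sweep* runs one phase on every range. No node ever gains children, so a sweep removes every non-root node that had at most one child when the sweep began. A tree with $N$ nodes has at most $(N-1)/2$ nodes with two children. Hence each sweep at least halves $N-1$, and $O(1)$ sweeps leave at most $r$ live nodes. There are $O(1)$ phases, so their numbers fit in the marks.

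*3) Expanding.* Number the live nodes by a prefix sum over the row counts, and copy them to scratch space. Each original temporarily holds its new number in its label field, which lets us translate the child pointers. Apply (T) and write the values back.

Now visit the phases in reverse order. The nodes marked $t$ still have the labels and child pointers they had in phase $t$. For each of their chains, the node $y$, if it exists, was either removed later or never removed, so its value is known. Distinct chains of the phase have distinct nodes $y$. We copy the chains to scratch space again, substitute these values at the bottom, and use (L) to obtain the values of all nodes marked $t$. This completes the algorithm.

**Theorem 7.** *With labels as above, contraction of doubly linked lists and of binary trees with parent pointers has a deterministic Synchronous Strict PIP algorithm with $O(n/p+\log n)$ span on the EREW PRAM, for every storage order.*

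## III. Convex Hull

The goal of this section is the following result.

**Theorem 8.** *Given $n$ planar points sorted by distinct $x$-coordinates, no three collinear, a deterministic Synchronous Strict PIP algorithm permutes them so that the hull vertices come first, in cyclic order. It has $O(n/p+\log n)$ span on the EREW PRAM.*

We use the multiway merging of Goodrich [13] and a multiway tangent search in the style of Atallah and Goodrich [21]. To stay in place, we describe the intermediate hulls by one interval per row and move no points while merging.

Consider first the upper hull, and assume that $p$ is a power of two. Each processor runs the in-place Graham scan [22] on its row, ignoring dummies. In $O(b)$ steps this puts the row's upper hull, from left to right, in a prefix of the row.

A *group* is a set of consecutive rows. If two points of one row are vertices of a group's upper hull, then the hull between them is determined by points of that row. Thus the group's hull is the concatenation of one possibly empty interval from each row's hull. Each processor stores the endpoints of its own interval.

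### A. Reading Implicit Hulls

**Lemma 9.** *Let $S$ be the concatenation of the intervals of $m\ge2$ consecutive rows. Their processors can answer $O(m)$ requests for points of given ranks in $S$, using $O(\log m)$ EREW steps and $O(m)$ workspace.*

*Proof.* A prefix sum gives the starting rank of each nonempty interval. Sort these ranks together with the requests, putting intervals first on ties. A segmented broadcast tells each request the address of its point. The first request in each run of equal requests reads the point. A second segmented broadcast shares it, and the answers are returned to the requesters. ∎

### B. Merging Hulls

Suppose the current groups have $2^e<p$ rows. Put
$$
g=\max\{1,\lfloor e/3\rfloor\},\qquad \kappa=2^g,\qquad k=\min\{\kappa,\,p/2^e\}.
$$
Note that $e\le5g$ and $\kappa^3\le8\cdot2^e$. One *level* merges every $k$ consecutive groups.

**Lemma 10.** *A level takes $O(g+(\log b)^2/g)$ EREW steps and $O(p)$ workspace.*

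*Proof.* Within each merge, assign $\kappa^2$ virtual processors to every pair of nonempty hulls. Since $k^2\kappa^2\le8k2^e$, each real processor simulates $O(1)$ of them.

Let $U=(u_1,u_2,\dots)$ lie to the left of $V=(v_1,v_2,\dots)$. We find their common upper tangent by two nested searches.

The inner search is given a vertex $u$ of $U$. To the left of $V$, the lines through successive edges of $V$ get higher. So the predicate "$u$ lies above the line $v_tv_{t+1}$" is true on an initial range of $t$. It holds exactly when $uv_{t+1}$ has greater slope than $uv_t$. Its threshold therefore gives the vertex $\tau(u)$ of $V$ that maximizes the slope from $u$.

The outer search uses the predicate "some vertex of $V$ lies above the line $u_iu_{i+1}$," which we decide by testing $\tau(u_i)$. To the right of $U$, successive edge lines of $U$ get lower, so this predicate is true on a final range of $i$. Let $u_i$ be the first vertex where it is true, or the last vertex of $U$ if there is none. The line from $u_i$ to $\tau(u_i)$ supports $V$. Its slope lies between those of the edges at $u_i$, so it also supports $U$.

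Each search probes $\kappa$ evenly spaced indices per round. A hull has at most $2^eb$ vertices, so a search takes $R=O(1+(\log b)/g)$ rounds. The nested search takes $O(R^2)$ rounds. A merge involves at most $2^{6g}$ rows, so by Lemma 9 each round takes $O(g)$ steps. The total is $O(R^2g)=O(g+(\log b)^2/g)$.

It remains to trim the hulls. For a slope $\sigma$, let $h_U(\sigma)=\max_{(x,y)\in U}(y-\sigma x)$. If $U$ is left of $V$, then $h_U-h_V$ is strictly increasing and vanishes at the slope of their common tangent. Let $\lambda$ be the least slope of a tangent between $U$ and a hull to its left, or $+\infty$ if there is none. Let $\rho$ be the greatest slope of a tangent between $U$ and a hull to its right, or $-\infty$ if there is none. Then $h_U(\sigma)$ exceeds $h_V(\sigma)$ for every other hull $V$ exactly when $\rho<\sigma<\lambda$.

A point is an upper hull vertex exactly when it uniquely maximizes $y-\sigma x$ for some $\sigma$. So $U$ contributes nothing if $\lambda\le\rho$. Otherwise it contributes the vertices from its contact point for slope $\lambda$ to its contact point for slope $\rho$, where $+\infty$ and $-\infty$ correspond to its first and last vertices. We compute this range and broadcast it to the rows of $U$ in $O(g)$ steps. Each row then shortens its interval. ∎

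*Proof of Theorem 8.* We start from $e=0$. Every level but the last replaces $e$ by $e+g\ge\max\{e+1,6e/5\}$. Summing over the levels gives $\sum g=O(\log p)$ and $\sum1/g=O(1)$. By Lemma 10, all levels together take
$$
O(\log p+\log^2b)=O(\log p+b)
$$
steps. Each processor then rotates its final interval to the front of its row, and Lemma 4 assembles the upper hull.

For the full hull, first use Theorem 5 to put the points on or above the line through the two extreme points ahead of the others. Both parts remain sorted. Compute the upper hull of the first part. With $O(1)$ rotations, move the two extreme points to the ends of the second part, and compute its lower hull. Finally, join the chains with $O(1)$ rotations and reversals, each taking $O(b)$ steps. ∎

Combining this with Corollary 6 handles unsorted input, for which [9] gives only a Strong PIP algorithm, with logarithmic private memory.

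**Corollary 11.** *The convex hull of $n$ unsorted planar points with distinct $x$-coordinates, no three collinear, has a deterministic Synchronous Strict PIP algorithm with $O((n/p)\log n)$ span on the EREW PRAM.*

## IV. Lazy Reservations: Random Permutation

We now prove the last part of Theorem 2.

**Theorem 12.** *Fix $c\ge1$. There is a Synchronous Strict PIP algorithm for the priority-write CRCW PRAM that permutes $n$ records exactly uniformly. Its span is $O(n/p+\log n)$ in expectation and with probability at least $1-n^{-c}$.*

In this section, cells are numbered $1,\dots,n$. *Swap $i$* of the Knuth shuffle exchanges cell $i$ with its *target* $H[i]$, and is said to *touch* these two cells. The targets are independent, with $H[i]$ uniform in $\{1,\dots,i\}$.

The deterministic reservations of Shun *et al.* [23], used in [2], [4], [9], respect one fixed order of the swaps. In the sweep of [9], every processor therefore waits for the slowest swap of each block. We instead let each processor advance through its own queue, as Anderson and Miller do in list ranking [10]. Our output need not equal that of the sequential shuffle on the same targets, but it has the same distribution.

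### A. Reordering the Swaps

Anderson [24] showed that the swaps can be reordered without bias when contention is resolved fairly. We need an adaptive form of his observation. The proof uses the commutativity of the Jucys–Murphy elements [25].

**Lemma 13.** *Suppose cells $1,\dots,m$ have been permuted uniformly. Perform swaps $m+1,\dots,n$ once each, choosing the next index as a function of the targets of the swaps already chosen. The resulting permutation is uniform.*

*Proof.* Represent distributions on permutations as elements of the group algebra $\mathbb R[S_n]$. Swap $i$ has distribution
$$
Y_i=\frac1i\Big(1+\sum_{j<i}(j\ i)\Big).
$$
Conjugation by a permutation of $\{1,\dots,i-1\}$ only reorders this sum. Hence $Y_i$ commutes with $Y_k$ for every $k<i$.

We claim that any such rule, applied to a set $S$ of indices, yields the distribution $\prod_{i\in S}Y_i$. Let $i$ be its first choice. Conditioned on any value of $H[i]$, the remaining swaps have distribution $\prod_{k\in S\setminus\{i\}}Y_k$ by induction. This does not depend on $H[i]$, so the claim follows from commutativity. Every rule thus gives the same distribution as increasing order, in which swap $i$ extends a uniform permutation of $i-1$ cells to one of $i$ cells. ∎

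### B. The Algorithm

Let $\gamma=2^{4(c+3)}$ and $m=\min\{n,\lceil8\gamma(p+b)\rceil\}$. We begin by shuffling the first $m$ cells.

If $b\ge p$, then $m=O(b)$ and one processor does this sequentially. Otherwise $m=O(p)$. We then give the records independent uniform keys from a set of size $n^3$ and sort them in the workspace, starting over if two keys are equal. The result is uniform. An attempt takes $O(\log n)$ steps and fails with probability at most $1/n$. So this stage takes $O(b+\log n)$ steps, both in expectation and with probability at least $1-n^{-c-1}$.

If $m=n$ we are done. From now on we may assume that
$$
m\ge8\gamma p\qquad\text{and}\qquad m\ge\sqrt n .
$$
Processor $j$ owns the set $I_j$ of indices in $(m,n]$ congruent to $j$ modulo $p$, so $|I_j|\le b$. It holds at most one *pending* swap at a time.

> **Algorithm 1.** Round $t$ of the lazy shuffle.
>
> 1. **Admit.** Each unfinished processor with no pending swap considers its smallest unused index $i$. If a swap pending from an earlier round has target $i$, the processor *waits*. Otherwise it *admits* swap $i$: it draws $H[i]$ and makes the swap pending, with *stamp* $(t,i)$.
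> 2. **Commit.** Each pending swap $i$ whose stamp is lexicographically least among the pending swaps touching cell $H[i]$ is executed and stops being pending.

**Lemma 14.** *While swap $i$ is pending, it has the least stamp among the pending swaps touching cell $i$. The algorithm ends within $n$ rounds, and its output is uniform.*

*Proof.* When swap $i$ is admitted, no pending swap from an earlier round touches cell $i$. A swap $k$ from the same round with a smaller stamp has $H[k]\le k<i$. This proves the first claim.

It follows that a committing swap is the earliest pending swap on both of its cells. Swaps that commit together are therefore disjoint, and swaps that share a cell commit in stamp order. The output is thus the result of performing all swaps in stamp order. The indices admitted in a round are determined by targets drawn in earlier rounds, so Lemma 13 applies.

Until the algorithm ends, some swap is pending after every admit step, and the earliest one commits. Hence there are at most $n$ rounds. ∎

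A round takes $O(1)$ steps by windowing. Before each of the two tests below, processors stash the words they will overwrite, and afterwards they restore them. All processors that restore a given word hold the same copy.

For the admit test, a processor considering $i$ writes 0 to cell $i$. Every pending swap then writes 1 to its target, and the processor reads cell $i$.

For the commit test, a pending swap with stamp $(a,i)$ priority-writes $n-a$ to its target. If it reads that value back, it priority-writes $n-i$ there. Finally, every pending swap $i$ writes $n-i$ to cell $i$. By Lemma 14, each touched cell now names its earliest pending swap. One further concurrent write per round detects termination.

### C. Bounding the Number of Rounds

Let swap $i$ be admitted in round $a(i)$ and commit in round $f(i)$. Its *delay* is $d(i)=f(i)-a(i)$. Let $W_j$ be the number of rounds in which processor $j$ waits, and let $D_j=\sum_{i\in I_j}d(i)$. Processor $j$ finishes within $b+W_j+D_j$ rounds. We bound $W_j$ first.

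**Lemma 15.** *With probability at least $1-n^{-c-1}$, every $j$ satisfies $W_j\le2b+(c+2)\log n$.*

*Proof.* When processor $j$ waits on index $i$, swap $i$ is not pending. So the earliest pending swap with target $i$ commits in that round. Hence $W_j$ is at most the number of indices $k>m$ with $H[k]\in I_j$. These events are independent, and each has probability at most $\lceil(k-m)/p\rceil/k\le1/p$. Therefore $\mathbb E[2^{W_j}]\le(1+1/p)^n\le4^b$. Markov's inequality and a union bound over the processors finish the proof. ∎

For the delays we use a potential function. Pad the execution to exactly $n$ rounds and divide each round into $p$ *slots*. The swaps admitted in a round occupy its first slots in stamp order, and its other slots are empty. We reveal the targets slot by slot. The *past* of a slot is everything revealed before it. It determines which swap, if any, occupies the slot.

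Suppose swap $i$ is admitted in round $t$. Let $s$ be the last swap before $i$, in stamp order, that touches cell $H[i]$. By the commit rule,
$$
d(i)=f(s)+1-t\quad\text{if $s$ exists and }f(s)\ge t,\qquad d(i)=0\quad\text{otherwise.}
$$
By induction, $f(i)$ is determined as soon as $H[i]$ is revealed.

For $\theta\ge2$, at any moment of round $t$, define
$$
\Phi_\theta=\sum_{s\text{ already revealed},\ f(s)\ge t}\theta^{\,f(s)-t}.
$$
Passing to the next round multiplies $\Phi_\theta$ by at most $1/\theta$. A slot increases $\Phi_\theta$ by an amount $X_\theta$, which is $\theta^{d(i)}$ if the slot holds swap $i$ and is 0 if it is empty. Each earlier swap touches at most two cells, and the new target equals any given cell with probability at most $1/m$. Hence
$$
\mathbb E[X_\theta\mid\text{past}]\le1+\frac{2\theta}{m}\,\Phi_\theta,\tag{1}
$$
where $\Phi_\theta$ is taken just before the slot.

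**Lemma 16.** *For sufficiently large $n$, with probability at least $1-3n^{-c-1}$, we have $\Phi_2\le m/4$ at all times.*

*Proof.* We first use $\theta=\gamma$ to bound the largest delay. We claim that $\mathbb E[\Phi_\gamma]\le2p+2k$ after $k$ slots of any round. This holds initially. Whenever $\mathbb E[\Phi_\gamma]\le4p$, inequality (1) gives
$$
\mathbb E[X_\gamma]\le1+8\gamma p/m\le2.
$$
A change of round reduces the bound $4p$ to at most $2p$, so the claim follows by induction.

By Markov's inequality, a given slot has delay greater than $\frac14\log n$ with probability at most $2\gamma^{-(\log n)/4}=2n^{-c-3}$. There are at most $n^2$ slots. So, except with probability $2n^{-c-1}$, every slot has $X_2\le n^{1/4}$.

Next, let $X'=X_2$ if $X_2\le n^{1/4}$ and $\Phi_2\le m/4$ just before the slot, and let $X'=0$ otherwise. By (1), $\mathbb E[X'\mid\text{past}]\le2$. Put $\eta=n^{-1/4}$. Since $e^x\le1+2x$ on $[0,1]$,
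$$
\mathbb E[e^{\eta X'}\mid\text{past}]\le1+4\eta\le e^{4\eta}.
$$
The sum of $X'$ over one round therefore exceeds $m/8$ with probability at most
$$
e^{\eta(4p-m/8)}\le e^{-\eta m/16}\le e^{-n^{1/4}/16},
$$
where we used $m\ge64p$ and $m\ge\sqrt n$. For large $n$, the union bound over all $n$ rounds is at most $n^{-c-1}$.

Suppose neither kind of failure occurs, and suppose a round starts with $\Phi_2\le m/8$, as the first round does. Induction over its slots shows that $X'=X_2$ and $\Phi_2\le m/8+m/8$ throughout the round. The next round then starts with $\Phi_2\le m/8$ again. ∎

*Proof of Theorem 12.* Inputs of bounded size can be shuffled sequentially, so assume $n$ is large. Let $d'(i)=d(i)$ if $\Phi_2\le m/4$ just before the slot of swap $i$, and let $d'(i)=0$ otherwise. By (1), $\mathbb E[2^{d'(i)}\mid\text{past}]\le2$. Conditioning successively on the pasts of the at most $b$ swaps of processor $j$ gives
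$$
\mathbb E\Big[2^{\sum_{i\in I_j}d'(i)}\Big]\le2^b .
$$
By Markov's inequality and a union bound, except with probability $n^{-c-1}$, every $j$ has $\sum_{i\in I_j}d'(i)\le b+(c+2)\log n$. On the event of Lemma 16, this sum equals $D_j$.

Together with Lemma 15, this shows that all processors finish within
$$
4b+2(c+2)\log n
$$
rounds. The total failure probability, including the initial stage, is at most $6n^{-c-1}\le n^{-c}$. By Lemma 14 there are never more than $n$ rounds, so the span bound also holds in expectation. The same lemma gives exact uniformity. ∎

Theorems 5, 7, 8, and 12 together establish Theorem 2.
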